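\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Regret Bound for Online Optimization\\ of Complex Performance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online classification in which the learner is scored by a concave and smooth function of its final confusion matrix. Kotłowski et al.\ (2024) showed that their algorithm OMMA has regret $\mathcal{O}(\frac{\ln n}{n})$ in this problem, plus a term for the error of its probability estimates. We give a short, self-contained proof of their theorem, under the same assumptions and with the same constants. The proof follows one affine function, the tangent of the metric at the current confusion matrix, through three inequalities, and sums over the rounds. It needs neither the population confusion matrix nor the oracle predictions around which the original analysis is built. The argument also improves one constant and extends the rate to a fixed test set presented in random order.
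\end{abstract}

\section{Introduction}

Classifiers are often judged by a nonlinear function of their confusion matrix. Such a metric assigns no separate reward to an individual prediction, which is a difficulty for a learner that must commit to its predictions one at a time. The Online Metric Maximization Algorithm (OMMA) of \citet{K24} deals with this by linearizing the metric at the current confusion matrix and predicting greedily, with the help of a \emph{conditional probability estimator} (CPE). The main theorem of that paper (Theorem~4.3 there) bounds the regret on i.i.d.\ data by $\mathcal{O}(\frac{\ln n}{n})$ plus a multiple of the average CPE error, for any concave, Lipschitz, and smooth metric.

The original proof connects the algorithm to the competing classifier through two intermediaries. One is the competitor's population confusion matrix, introduced by Jensen's inequality and carried through a recursion for the optimality gap. The other is an oracle that predicts with the true conditional probabilities.

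In this paper, we remove both. To analyze round $t$, we evaluate the competitor on $n$ examples \emph{starting at round $t$}. This shift leaves its expected utility unchanged, and the algorithm's current tangent is fixed before any of those examples is drawn. The tangent is affine and lies above the metric, so the competitor's whole expected utility is at most its expected tangent score on the single example $t$. That score is what OMMA maximizes, and OMMA's own scores telescope to its final utility, up to a small error.

Our contribution is as follows:
\begin{itemize}
\item We prove the theorem in three short steps that cover multi-class and multi-label problems together and invoke no outside lemma.
\item We note that the constant in front of the CPE error can be divided by $\sqrt2$.
\item We show that the same steps give an $\mathcal{O}(\frac{\ln n}{n})$ bound, up to the CPE error, for arbitrary inputs arriving in random order.
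\end{itemize}

\paragraph{Related work.}
The closest argument, and the only earlier proof of this exact theorem known to us, is in Appendix~B.1 of \citet{K24}. \citet{K26} restate the bound for the population benchmark and transfer it to a benchmark that knows all inputs in advance. They also analyze a label-oblivious variant, again starting from the optimal population matrix.

OMMA is related to the method of \citet{FW56} with step size $1/t$, which has been used to optimize a function of average bandit outcomes \citep{AD14,BP17,Do23}. The reduction of \citet{Do23} is the nearest to the present setting. It passes through the set of expected outcomes of all policies and a lemma exchanging a maximum with an expectation, and it gives a high-probability bound with an additional $n^{-1/2}$ term. Our third step is the smoothness estimate common to these analyses, written without a comparator.

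Treating affine upper bounds on the objective as per-round rewards is the viewpoint of \citet{AD15}; see also \citet{AW17}. Those papers work through Fenchel conjugates and regret bounds for a dual learner, which we do not need. Our first step is a form of the classical ghost-sample device, and our second is the usual argument for plug-in classifiers \citep[see][for both]{DGL96}. Plug-in rules were combined with Frank--Wolfe for confusion-matrix metrics by \citet{N15}. The ingredients are thus familiar, and what we add is a more direct route from them to the theorem.

\section{Problem Setup}

Examples $(x_t,y_t)\in\mathcal{X}\times\mathcal{Y}$ are drawn i.i.d.\ from a distribution $\mathbb{P}$, and $\eta(x)=\E[y\mid x]$. In \emph{multi-class} classification, labels and predictions are one-hot vectors in $\{0,1\}^m$. In \emph{multi-label} classification, $\mathcal{Y}=\{0,1\}^m$, and the allowed predictions form any fixed nonempty subset of $\{0,1\}^m$, such as the vectors with exactly $k$ ones.

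In round $t$ the learner sees $x_t$ and an estimate $\widehat\eta_t=\widehat\eta_t(x_t)\in\conv\mathcal{Y}$, which may depend on $x_t$ and on all earlier examples. It then predicts $\widehat y_t$ and observes $y_t$. We write
\[
e_t=\E\|\eta(x_t)-\widehat\eta_t\|
\]
for the CPE error. All norms and dot products are entrywise Euclidean.

For $p\in\conv\mathcal{Y}$ and an allowed prediction $u$, define $C(p,u)$ and two constants $a,b$ by
\begin{align*}
\text{multi-class:}\quad & C(p,u)=p\,u^\top, && a=1,\quad b=1,\\
\text{multi-label:}\quad & C(p,u)=\big[(1-p_j,\;p_j)^\top(1-u_j,\;u_j)\big]_{j=1}^m, && a=m,\quad b=\sqrt2 .
\end{align*}
The map $C(p,u)$ is affine in $p$, and $C(y,u)$ is the confusion matrix of a single example. The confusion matrix of a sequence is the average of these matrices. Let $\mathcal{C}$ be the convex hull of all the $C(y,u)$. Then
\begin{equation}\label{eq:geometry}
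\|C(p,u)-C(q,u)\|=b\|p-q\|,
\qquad
\|X-X'\|^2\le 2a\quad\text{for }X,X'\in\mathcal{C}.
\end{equation}
The equality holds because $C(p,u)$ just lists the numbers $p_j$ (and, in the multi-label case, $1-p_j$) in positions chosen by $u$, with zeros elsewhere. The inequality holds because elements of $\mathcal{C}$ have nonnegative entries and squared norm at most $a$.

\paragraph{Regret.}
Given a utility $\psi\colon\mathcal{C}\to\mathbb{R}$, the learner's confusion matrix and the expected utility of a classifier $h$ are
\[
C_t=\frac1t\sum_{s=1}^t C(y_s,\widehat y_s),
\qquad
U_n(h)=\E\psi\Big(\frac1n\sum_{s=1}^n C(y_s,h(x_s))\Big).
\]
The regret is $R_n=\sup_h U_n(h)-\E\psi(C_n)$, where $h$ ranges over all measurable maps from inputs to allowed predictions.

\section{The algorithm}

OMMA \citep{K24} starts from any $C_0\in\mathcal{C}$. In round $t$ it forms the \emph{tangent} of $\psi$ at $C_{t-1}$,
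\[
\ell_t(X)=\psi(C_{t-1})+\nabla\psi(C_{t-1})\cdot(X-C_{t-1}),
\]
and predicts
\begin{equation}\label{eq:omma}
\widehat y_t\in\argmax_u\ \ell_t\big(C(\widehat\eta_t,u)\big).
\end{equation}
Here $u$ ranges over the allowed predictions, and ties are broken by any measurable rule based on the data seen so far.

The original description maximizes $\nabla\psi(C_{t-1})\cdot\E_{y\sim\widehat\eta_t}C(y,u)$. This differs from the objective in \eqref{eq:omma} by a term independent of $u$, so the two rules coincide. We keep that term because it makes $\ell_t$ an upper bound on a concave $\psi$.

\section{Theoretical analysis}

\begin{assumption}\label{as:utility}
On $\mathcal{C}$, the utility $\psi$ is differentiable, concave, and $L$-Lipschitz, and its gradient is $M$-Lipschitz.
\end{assumption}

\begin{remark}
\citet{K24} state these conditions for confusion matrices of finite sequences, which are dense in $\mathcal{C}$. By continuity, this makes no difference (Appendix~\ref{app:domain}).
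\end{remark}

\begin{theorem}[\citealp{K24}]\label{thm:main}
Under Assumption~\ref{as:utility}, for every $n\ge1$, OMMA satisfies
\[
R_n\le\frac{Ma(1+\ln n)}{n}+\frac{2bL}{n}\sum_{t=1}^n e_t .
\]
\end{theorem}

The assumption enters only through three textbook properties of the tangent $\ell$ at a point $C\in\mathcal{C}$. For all $X,X'\in\mathcal{C}$,
\begin{equation}\label{eq:tangent}
\psi(X)\le\ell(X)\le\psi(X)+\tfrac M2\|X-C\|^2,
\qquad
|\ell(X)-\ell(X')|\le L\|X-X'\|.
\end{equation}
The first is concavity. The second follows from
$\ell(X)-\psi(X)=\int_0^1[\nabla\psi(C)-\nabla\psi(C+r(X-C))]\cdot(X-C)\,dr$.
For the third, difference quotients give $|\nabla\psi(C)\cdot V|\le L\|V\|$ for every $V$ parallel to $\mathcal{C}$ when $C$ is in the relative interior, and continuity of $\nabla\psi$ gives it for all $C$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a classifier $h$ and a round $t\le n$. Continue the i.i.d.\ sequence beyond time $n$, and write $Z_t=C(y_t,\widehat y_t)$ and $Z_s^h=C(y_s,h(x_s))$.

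\smallskip\noindent
\emph{Step 1: start the competitor at round $t$.}
Let $W=\frac1n(Z_t^h+\dots+Z_{t+n-1}^h)$. The affine function $\ell_t$ depends only on the examples before round $t$, so the variables $\ell_t(Z_s^h)$, $s\ge t$, are identically distributed. As $\psi\le\ell_t$,
\begin{equation}\label{eq:one}
U_n(h)=\E\psi(W)\le\E\ell_t(W)=\E\ell_t(Z_t^h).
\end{equation}

\noindent
\emph{Step 2: replace its prediction with OMMA's.}
The affine function
$\delta(p)=\ell_t(C(p,h(x_t)))-\ell_t(C(p,\widehat y_t))$
is determined by $x_t$ and the earlier examples, given which $y_t$ has mean $\eta(x_t)$. It is $2bL$-Lipschitz by \eqref{eq:geometry} and \eqref{eq:tangent}, and $\delta(\widehat\eta_t)\le0$ by \eqref{eq:omma}. Hence
\begin{equation}\label{eq:two}
\E\ell_t(Z_t^h)-\E\ell_t(Z_t)=\E\delta(y_t)=\E\delta(\eta(x_t))\le 2bL\,e_t .
\end{equation}

\noindent
\emph{Step 3: telescope.}
We have $Z_t=tC_t-(t-1)C_{t-1}$, and so $\|C_t-C_{t-1}\|^2=\|Z_t-C_{t-1}\|^2/t^2\le 2a/t^2$. Since $\ell_t$ is affine and equals $\psi$ at $C_{t-1}$, \eqref{eq:tangent} gives
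\begin{equation}\label{eq:three}
\ell_t(Z_t)=t\,\ell_t(C_t)-(t-1)\psi(C_{t-1})
\le t\,\psi(C_t)-(t-1)\psi(C_{t-1})+\frac{Ma}{t}.
\end{equation}
Chaining \eqref{eq:one}--\eqref{eq:three} and summing over $t=1,\dots,n$ yields
\[
n\,U_n(h)\le n\E\psi(C_n)+Ma(1+\ln n)+2bL\sum_{t=1}^n e_t .
\]
Divide by $n$ and take the supremum over $h$.
\end{proof}

\begin{remark}\label{rem:constant}
The factor $2bL$ can be lowered to $\sqrt2\,bL$. For fixed $p,q$, put $\Delta_u=C(p,u)-C(q,u)$. Two such arrays agree in every position where both are nonzero, so $\Delta_u\cdot\Delta_v\ge0$ and $\|\Delta_u-\Delta_v\|\le\sqrt2\,b\|p-q\|$. The array $\Delta_u-\Delta_v$ is parallel to $\mathcal{C}$, and $\delta(p)-\delta(q)=\nabla\psi(C_{t-1})\cdot(\Delta_{h(x_t)}-\Delta_{\widehat y_t})$. Thus $\delta$ is $\sqrt2\,bL$-Lipschitz.
\end{remark}

\section{Alternative variants of the bound}

\paragraph{Population benchmark.}
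The original proof also controls the gap to $\psi(\E Z_1^h)$, the benchmark used by \citet[Theorem~3.1]{K26}. Ours does too. In Step~1, take $W$ to be the constant $\E Z_1^h$. The relations $\E\psi(W)\le\E\ell_t(W)=\E\ell_t(Z_t^h)$ still hold, and the rest is unchanged.

\paragraph{Inputs in random order.}
Step~1 relies on the symmetry of the examples that are still to come, and this symmetry survives when a fixed test set is shuffled. Fix arbitrary inputs $\xi_1,\dots,\xi_n$, and draw their labels $\lambda_i\sim\mathbb{P}(\cdot\mid\xi_i)$ independently. Present the examples as $(x_t,y_t)=(\xi_{\pi(t)},\lambda_{\pi(t)})$, where $\pi$ is an independent uniform permutation.

\begin{theorem}\label{thm:order}
In this model, under Assumption~\ref{as:utility}, OMMA satisfies, for any fixed allowed predictions $v_1,\dots,v_n$,
\[
\E\psi\Big(\frac1n\sum_{i=1}^n C(\lambda_i,v_i)\Big)-\E\psi(C_n)
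\le\frac{3Ma(1+\ln n)}{2n}+\frac{2bL}{n}\sum_{t=1}^n e_t .
\]
\end{theorem}

Appendix~\ref{app:order} contains the proof. The predictions $v_i$ may be chosen with knowledge of all the inputs, so the theorem compares OMMA with the best expected utility attainable on that test set.

\section{Discussion}

The saving over the original proof comes from making the comparison directly. There, the benchmark is first replaced by the utility of a population matrix $C^\star$. Concavity is used again to contract the gap $\psi(C^\star)-\psi(C_t)$. The leftover linear term is handled by expanding $C^\star$ back into an expectation, bounding it by the oracle's score, and relating the oracle to OMMA through a separate perturbation bound. Displays \eqref{eq:one} and \eqref{eq:two} replace all of this. Concavity is used only in Step~1, the Lipschitz constant and the prediction rule only in Step~2, and the smoothness constant only in Step~3.

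The proof still depends on $\psi\le\ell_t$, so it does not cover non-concave metrics such as the $F$-measure. \citet{K26} treat linear-fractional metrics with a different algorithm.

\begin{thebibliography}{99}

\bibitem[Abernethy and Wang(2017)]{AW17}
J.~Abernethy and J.-K.~Wang.
On Frank-Wolfe and equilibrium computation.
In \emph{NeurIPS}, 2017.

\bibitem[Agrawal and Devanur(2014)]{AD14}
S.~Agrawal and N.~R.~Devanur.
Bandits with concave rewards and convex knapsacks.
In \emph{ACM EC}, 2014.

\bibitem[Agrawal and Devanur(2015)]{AD15}
S.~Agrawal and N.~R.~Devanur.
Fast algorithms for online stochastic convex programming.
In \emph{SODA}, 2015. arXiv:1410.7596.

\bibitem[Berthet and Perchet(2017)]{BP17}
Q.~Berthet and V.~Perchet.
Fast rates for bandit optimization with upper-confidence Frank-Wolfe.
In \emph{NeurIPS}, 2017. arXiv:1702.06917.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Györfi, and G.~Lugosi.
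\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[Do et~al.(2023)]{Do23}
V.~Do, E.~Dohmatob, M.~Pirotta, A.~Lazaric, and N.~Usunier.
Contextual bandits with concave rewards, and an application to fair ranking.
In \emph{ICLR}, 2023. arXiv:2210.09957.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Kotłowski et~al.(2024)]{K24}
W.~Kotłowski, M.~Wydmuch, E.~Schultheis, R.~Babbar, and K.~Dembczyński.
A general online algorithm for optimizing complex performance metrics.
In \emph{ICML}, PMLR 235:25396--25425, 2024. arXiv:2406.14743.

\bibitem[Kotłowski et~al.(2026)]{K26}
W.~Kotłowski, M.~Wydmuch, and K.~Dembczyński.
Online maximization of non-decomposable test and population utilities.
arXiv:2612.26310, 2026.

\bibitem[Narasimhan et~al.(2015)]{N15}
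H.~Narasimhan, H.~G.~Ramaswamy, A.~Saha, and S.~Agarwal.
Consistent multiclass algorithms for complex performance measures.
In \emph{ICML}, 2015.

\end{thebibliography}

\appendix

\section{The domain of the utility}\label{app:domain}

Let $\mathcal{A}$ be the set of confusion matrices of finite sequences. It consists of the rational convex combinations of the $C(y,u)$, so it is dense in $\mathcal{C}$. Suppose that $C_0\in\mathcal{A}$, and that the tangent inequality and the Lipschitz bounds for $\psi$ and $G=\nabla\psi$ are assumed only on $\mathcal{A}$. Both functions extend continuously to $\mathcal{C}$, and the three inequalities persist. The tangent inequalities at $C$ and at $X$ give
\[
0\le\psi(C)+G(C)\cdot(X-C)-\psi(X)\le(G(C)-G(X))\cdot(X-C)\le M\|X-C\|^2 .
\]
Thus $G$ is a gradient of the extension along $\mathcal{C}$, and Assumption~\ref{as:utility} holds. The algorithm and its regret evaluate $\psi$ and $G$ only on $\mathcal{A}$, so neither is affected by the extension.

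\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

We evaluate the competitor on the remaining rounds, as \citet{AD15} do in their random-order analysis. We then bound the cost of this shorter window by a variance, using smoothness as in Appendix~D of \citet{K24}.

Put $Z_s^v=C(y_s,v_{\pi(s)})$. For a fixed $t$, let $k=n-t+1$ and $W_t=\frac1k\sum_{s=t}^n Z_s^v$. The benchmark in the theorem is $\E\psi(W_1)$. Exchanging positions $t$ and $s\ge t$ preserves the law of $\pi$ and leaves $\ell_t$ unchanged. Therefore, as in Step~1,
\[
\E\psi(W_t)\le\E\ell_t(W_t)=\E\ell_t(Z_t^v).
\]
Given $\pi$ and $y_1,\dots,y_{t-1}$, the label $y_t$ has mean $\eta(x_t)$, so Step~2 applies with $v_{\pi(t)}$ in place of $h(x_t)$. Step~3 holds for every sequence. Summing over $t$, we obtain
\begin{equation}\label{eq:order}
\sum_{t=1}^n\E\psi(W_t)\le n\E\psi(C_n)+Ma(1+\ln n)+2bL\sum_{t=1}^n e_t .
\end{equation}

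It remains to compare $W_t$ with $W_1$. Let $\E_\pi$ denote expectation given $\lambda_1,\dots,\lambda_n$, which determine $W_1$. The variables $D_s=Z_s^v-W_1$ are then exchangeable and sum to zero. It follows that $\E_\pi D_s=0$ and that $\E_\pi[D_r\cdot D_s]\le0$ for $r\ne s$. Also $\E_\pi\|D_s\|^2=a-\|W_1\|^2\le a$. Hence $\E_\pi W_t=W_1$ and $\E_\pi\|W_t-W_1\|^2\le a/k$. Applying \eqref{eq:tangent} to the tangent $\ell$ at $W_1$ gives
\[
\psi(W_1)=\E_\pi\ell(W_t)\le\E_\pi\psi(W_t)+\frac{Ma}{2(n-t+1)} .
\]
Take expectations and sum over $t$. The last terms add up to at most $\frac12Ma(1+\ln n)$. Combining this with \eqref{eq:order} and dividing by $n$ proves the theorem. \qed

\end{document}
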